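\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear,round]{natbib}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\V}{\mathcal V}
\newcommand{\bs}{\bar\sigma}
\newcommand{\Bias}{\mathrm{Bias}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\avg}{\mathrm{avg}}
\newcommand{\trim}{\mathrm{trim}}

\title{Synthetic Controls with Multiple Outcomes\\ When Some Outcomes Are Invalid}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Synthetic control weights fit to the average of $K$ outcomes have a bias bound of order $K^{-1/2}$, provided that every outcome follows a shared factor model. We let an unknown set of up to $s\le K/4$ outcomes be arbitrary. For the others we assume oracle weights, sub-Gaussian errors independent across outcomes, and a signal condition. We construct weights whose bias on these outcomes, with $T_0$ pre-treatment periods, a fixed donor pool and separated loadings, is of order
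$(KT_0)^{-1/2}+(s/K)\sqrt{\log(eK/s)/T_0}$.
With at least five donors, this rate is minimax among weights on the simplex. For arbitrary loadings and larger donor pools, we give upper and lower bounds that match up to a factor $\sqrt{\log(eK/s)}$. Computing the weights requires a search over subsets of outcomes.

\smallskip
\noindent\texttt{Key words:} synthetic control method, linear factor model, contamination, minimax rate

\noindent\texttt{JEL classification codes:} C13, C21, C23.
\end{abstract}

\section{Introduction}

The synthetic control method (SCM) imputes what would have happened to a treated unit from a weighted combination of untreated donors \citep{adh}. When a study tracks several outcomes, one set of weights can be fit to all of them. \citet{sbf}, henceforth SBF, analyze this practice under a factor model whose loadings are shared across outcomes. The best bound in their Theorem 1 is for weights that balance the average of the $K$ outcomes. With $N$ units, $T_0$ pre-treatment periods and weights on the simplex, it says that with high probability the bias is at most a constant times
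\begin{equation}\label{eq:sbf}
\frac{rM^2}{\xi^{\avg}}\cdot\frac{\sigma}{\sqrt K}\left(1+\sqrt{\frac{\log N}{T_0}}\right).
\end{equation}
Here $\sigma$ is the noise level, and $r$, $M$ and $\xi^{\avg}$ describe the number, size and strength of the factors.

This guarantee has two limitations. It does not vanish as $T_0$ grows, so it can only be made small by adding outcomes. It also requires every added outcome to follow the shared model, and a single one that does not can ruin the weights for all the rest. SBF name the failure of the shared model as the first of their open directions.

We address both limitations. We allow up to $s\le K/4$ outcomes to be \emph{invalid}, meaning that nothing is assumed about them, and the researcher does not know which they are. Our \emph{trimmed weights} use only products of different outcomes, and they discard a data-chosen set of $s$ outcomes. Put
\[
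u^2=\frac{\log N+(s^2/K)\log(eK/s)}{T_0},
\]
and let $\lambda$ measure how far the donors' loadings spread from the treated unit's. Suppose the valid outcomes admit oracle weights, have sub-Gaussian errors that are independent across outcomes, and satisfy a signal condition. Theorem~\ref{thm:upper} then bounds the bias on every valid outcome by a multiple of
\begin{equation}\label{eq:rate}
\frac{\sigma}{\sqrt K}\left[u+\min\left\{\sqrt u,\ \frac{\sigma u}{\lambda\sqrt K}\right\}\right].
\end{equation}
The estimator needs the bound $s$, but not $\sigma$, $\lambda$ or the number of factors. The errors may be arbitrarily dependent across units. The signal condition follows from that of SBF when $K$ exceeds a constant and $s/K$ is below a constant (Proposition~\ref{prop:signal}).

Theorem~\ref{thm:lower} shows that, for $N\ge6$, no rule for choosing simplex weights improves on \eqref{eq:rate} by more than a factor of order $\sqrt{\log(eK/s)}$. There is no logarithmic gap when $\lambda\ge\sigma/\sqrt K$, when $s\le\sqrt{K/\log K}$, or when $s$ is proportional to $K$. For a fixed donor pool, the two theorems locate a threshold near $\sqrt K$. Up to $\sqrt{K/\log K}$ invalid outcomes leave the optimal rate unchanged, whereas the rate must worsen if $s/\sqrt K\to\infty$.

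\paragraph{Related literature.}
The closest papers are SBF and \citet{tlp}. The latter obtain a bias of order $(KT_0)^{-1/2}$ for concatenated outcomes, assuming perfect pre-treatment fit. Both take all outcomes to be valid. For one outcome, \citet{fp} show that imperfect fit leaves a bias that persists as $T_0$ grows. \citet{shi} and \citet{fry} remove it using other units as instruments, and Fry remarks that other outcomes could serve as well. \citet{hirshberg} proves fourth-root rates for constrained least squares around a ridge-penalized target, and discusses removing the penalty when the error covariance is known. The case $s=0$ of our upper bound therefore builds on familiar ideas. Our main contribution is the dependence on $s$, for which we know of no earlier upper or lower bound in SCM.

We also draw on robust statistics. \citet{narayanan} and \citet{canonne} determine, up to logarithms, the sample size needed to test the mean of a Gaussian with identity covariance under adaptive contamination, including contamination that only adds points. The term $s^2/K$ is the counterpart of theirs, and comparing two large subsets through their intersection is their device. Here the error covariances are unknown, the means differ across outcomes, and we must choose among a continuum of weights while adapting to $\lambda$. Outlying tasks in multi-task learning raise a related problem \citep{duan,tla}.

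Several other ingredients are borrowed. Dropping own-observation products is the idea behind jackknife instruments \citep{aik} and the test of \citet{cq}. The semidefinite projection is from \citet{dz}, and the penalized maximum over instruments follows \citet{dikkala}. Our lower bound applies the two-point construction of \citet{cgr} sequentially.

\section{Preliminaries}

We observe $Y_{itk}$ for units $i=1,\dots,N$, periods $t=1,\dots,T$ and outcomes $k=1,\dots,K$, where $T=T_0+1$ and $N,T_0,K\ge2$. Unit $1$ is treated in period $T$. Every other observation equals the untreated potential outcome $Y_{itk}(0)$. A dot indicates that the pre-treatment mean of a series has been subtracted, so $\dot Y_{itk}=Y_{itk}-\bar Y_{i\cdot k}$. As in SBF, weights $\gamma=(\gamma_2,\dots,\gamma_N)'$ give the imputation
\[
\widehat Y_{1Tk}(0)=\bar Y_{1\cdot k}+\sum_{i\ge2}\gamma_i\dot Y_{iTk}.
\]

We write $\|\cdot\|$ for the Euclidean norm and $|\cdot|_{\max}$ for the largest absolute entry of a matrix. The letter $c$ denotes a positive absolute constant that may change between uses, and $a\lesssim b$ means $a\le cb$. A random vector $U$ is \emph{$\nu$-sub-Gaussian} if $\E e^{v'U}\le e^{\nu^2\|v\|^2/2}$ for all $v$. Throughout, $s$ is an integer with $0\le s\le K/4$, and $j\log(eK/j)$ is read as $0$ at $j=0$.

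\section{Allowing for Invalid Outcomes in SCM: Identification}

We impose the shared factor model on most of the outcomes only.

\begin{assumption}[Valid outcomes]\label{a:model}
There is an unknown, nonrandom set $\V\subseteq\{1,\dots,K\}$ with $|\V|\ge K-s$ such that
\[
Y_{itk}(0)=\alpha_{ik}+\beta_{tk}+\phi_i'\mu_{tk}+\varepsilon_{itk}\qquad\text{for }k\in\V.
\]
The fixed effects and the vectors $\phi_i,\mu_{tk}\in\R^r$ are deterministic, $r\le N$, and $\sum_{t\le T_0}\mu_{tk}=0$.
\end{assumption}

The last condition is a normalization, because $\alpha_{ik}$ absorbs the mean of the factors.\footnote{SBF center the factors over all $T$ periods. Recentering multiplies the bias by $1+1/T_0$, multiplies $M$ by at most the same amount, and lowers $\xi^{\avg}$ by at most $rM^2/T_0^2$. We read their signal condition as a condition on the recentered factors, which are the ones present in de-meaned data.}

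\subsection{Common weights for the valid outcomes}

\begin{assumption}[Oracle weights]\label{a:oracle}
The weights are restricted to a known compact convex set $\mathcal C$, on which $\sum_i\gamma_i=1$ and $\|\gamma\|_1\le C$. Some $\gamma^*\in\mathcal C$ satisfies $\phi_1=\sum_{i\ge2}\gamma_i^*\phi_i$.
\end{assumption}

For the simplex, $C=1$. The oracle weights need not be unique or interior. Let $\Psi$ be the matrix with rows $\psi_i'=(\phi_1-\phi_i)'$, $i\ge2$, so that $\Psi'\gamma^*=0$. If $\Psi=0$ then all weights are oracle weights, and we exclude this trivial case.

\begin{definition}[Separation]
The \emph{separation} $\lambda$ is the minimum of $\max_i|v'\psi_i|$ over unit vectors $v$ in the span of the $\psi_i$.
\end{definition}

The separation is positive for every fixed set of loadings. We impose no lower bound on it.

\subsection{Interpretation}

An outcome can be invalid because it has its own loadings, so that $\gamma^*$ does not balance it. It can also be invalid because it has a structural break or heavy tails, or because it is computed from other outcomes and inherits their errors. Assumption~\ref{a:model} covers all of these cases. Our guarantees concern the valid outcomes: they limit the harm that an invalid series does to the estimates for the others.

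\section{Allowing for Invalid Outcomes in SCM: Estimation}

\subsection{Measures of imbalance}

Let $X_{tk}=(\dot Y_{1tk}-\dot Y_{itk})_{i\ge2}$, so that $\gamma'X_{tk}$ is the gap between the treated unit and its synthetic control. The average weights of SBF minimize $\sum_{t\le T_0}(\sum_k\gamma'X_{tk})^2$. The concatenated weights minimize $\sum_{t\le T_0}\sum_k(\gamma'X_{tk})^2$. A sharper analysis of these two estimators cannot remove either limitation.

\begin{example}\label{ex:avg}
Take the simplex with $N=3$, loadings $\phi_1=\phi_2=a>0$ and $\phi_3=0$, factors $\mu_{tk}=(-1)^t$ with $T_0$ even, and i.i.d.\ $\mathcal N(0,\sigma^2)$ errors. As $T_0\to\infty$, the rescaled average objective converges uniformly to
\[
a^2\gamma_3^2+(\sigma^2/K)\{1+(1-\gamma_3)^2+\gamma_3^2\}.
\]
For $a=\sigma/\sqrt K$ the minimizer is $\gamma_3=1/3$, so the absolute bias tends to $\sigma/(3\sqrt K)$.

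Now fix any $a$ and $T_0$, and add $A(-1)^t$ to one outcome of units $1$ and $3$. As $A\to\infty$, both the average and the concatenated weights tend to $\gamma_3=1$. The absolute bias on every other outcome then tends to $a$.
\end{example}

We modify the average objective in three ways. First, we drop the products of an outcome with itself, which carry the error variances. For a set $I$ of $n\ge2$ outcomes, define
\[
G_I=\frac1{T_0\,n(n-1)}\sum_{k\ne l\in I}\ \sum_{t\le T_0}X_{tk}X_{tl}',
\]
where the first sum runs over ordered pairs. Let $\tilde G_I$ be a positive semidefinite matrix nearest to $G_I$ in $|\cdot|_{\max}$.

Second, we test the gap against all combinations $w$ of donors, so that distant donors can act as strong instruments. Fix $\delta\in(0,1/2]$ and put
\[
D_j=\log\frac N\delta+\frac{j^2}{K}\log\frac{eK}{j},\qquad
u_j=\sqrt{D_j/T_0},\qquad \theta_j=\min\{1,u_j\}.
\]
The imbalance on the set $I$ is
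\[
q_{I,s}(\gamma)=\max_{\|w\|_1\le C}\Big\{w'\tilde G_I\gamma-\frac{\theta_s}{2}\,w'\tilde G_Iw\Big\}.
\]

Third, we discard $s$ outcomes and require good balance after any further $s$ are deleted. The \emph{trimmed weights} are
\begin{equation}\label{eq:est}
\hat\gamma^{\trim}\in\operatorname*{argmin}_{\gamma\in\mathcal C}q_s^{\trim}(\gamma),\qquad
q_s^{\trim}(\gamma)=\min_{|S|=K-s}\ \max_{I\subseteq S,\ |I|=K-2s}q_{I,s}(\gamma).
\end{equation}
The minimum lets the oracle weights avoid the invalid outcomes. The maximum forces every $\gamma$ to be judged on at least one set of valid outcomes.

\subsection{Estimation error}

For $k\in\V$ and $\gamma\in\mathcal C$,
\[
Y_{1Tk}(0)-\widehat Y_{1Tk}(0)=\underbrace{\mu_{Tk}'\Psi'\gamma}_{\Bias_k(\gamma)}+\underbrace{\dot\varepsilon_{1Tk}-\sum_{i\ge2}\gamma_i\dot\varepsilon_{iTk}}_{\text{noise}}.
\]
Like SBF, we study the first term. To relate it to $G_I$, write $X_{tk}=\Psi\mu_{tk}+e_{tk}$, where $e_{tk}=(\dot\varepsilon_{1tk}-\dot\varepsilon_{itk})_{i\ge2}$. For $I\subseteq\V$,
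\begin{equation}\label{eq:decomp}
G_I=\Psi\Omega_I\Psi'+Z_I\Psi'+\Psi Z_I'+E_I.
\end{equation}
Here $\Omega_I$, $Z_I$ and $E_I$ are defined like $G_I$, with $X_{tk}X_{tl}'$ replaced by $\mu_{tk}\mu_{tl}'$, $e_{tk}\mu_{tl}'$ and $e_{tk}e_{tl}'$ respectively.

\subsection{Main result: Bias bounds}

\subsubsection{Additional assumptions}

\begin{assumption}[Errors]\label{a:noise}
The arrays $(\varepsilon_{itk})_{i\le N,\,t\le T_0}$ are independent across $k\in\V$. For each $i$ and each $k\in\V$, the vector $(\varepsilon_{itk})_{t\le T_0}$ is $\sigma$-sub-Gaussian.
\end{assumption}

The independent sub-Gaussian errors of SBF satisfy this after $\sigma$ is multiplied by an absolute constant. The assumption also allows any dependence across units, as well as serial dependence. For instance, a centered Gaussian series qualifies if its covariance matrix has spectral norm at most $\sigma^2$.

\begin{assumption}[Signal]\label{a:signal}
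For $k\in\V$ and $t\le T$, the entries of $\mu_{tk}$ are at most $M$ in absolute value. For every $I\subseteq\V$ with $|I|\ge K-2s$, the smallest eigenvalue of $\Omega_I$ is at least $\xi>0$.
\end{assumption}

For their average weights, SBF instead assume a lower bound $\xi^{\avg}>0$ on the smallest eigenvalue of $T_0^{-1}\sum_{t\le T_0}\bar\mu_t\bar\mu_t'$, where $\bar\mu_t$ is the mean of $\mu_{tk}$ over the valid outcomes. If $\mu_{tk}$ does not depend on $k$, the two conditions coincide. In general, theirs implies ours once there are enough outcomes.

\begin{proposition}\label{prop:signal}
Suppose the entries of the factors are bounded by $M$ and the condition of SBF holds. Let $\kappa_0=rM^2/\xi^{\avg}$. If $K\ge4\kappa_0$ and $s\le K/(16\sqrt{\kappa_0})$, then Assumption~\ref{a:signal} holds with $\xi=\xi^{\avg}/4$.
\end{proposition}

\subsubsection{Upper bound}

Write $\bs=\sigma/\sqrt K$ and $\kappa=rM^2/\xi$. Taking the trace of $\Omega_I$ shows that $\kappa\ge1$.

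\begin{theorem}\label{thm:upper}
Suppose Assumptions~\ref{a:model}--\ref{a:signal} hold with $s\le K/4$. With probability at least $1-\delta$, every solution of \eqref{eq:est} satisfies
\begin{equation}\label{eq:upper}
\max_{k\in\V}\big|\Bias_k(\hat\gamma^{\trim})\big|\le c\,C\,\frac{rM^2}{\xi}\,\bs\left[u_s+\min\left\{\sqrt{u_s},\ \sqrt{\frac\kappa\xi}\,\frac{\bs\,u_s}{\lambda}\right\}\right].
\end{equation}
\end{theorem}

To compare with \eqref{eq:sbf}, take the simplex, $s=0$, $K\ge4\kappa_0$ and a fixed $\delta$. The prefactors then agree up to an absolute constant, and $u_0$ is of order $\sqrt{\log N/T_0}$. The term $1$ in \eqref{eq:sbf} is replaced by at most $\sqrt{u_0}$. Since $\sqrt{u_0}\le1+u_0$, the new bound is never of larger order, and it vanishes as $T_0$ grows. Table~\ref{tab} shows how the rate changes with $s$.

\begin{table}[ht]
\centering
\begin{tabular}{llcc}
\toprule
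Weights & Invalid outcomes & Any loadings & $\lambda$ bounded below\\
\midrule
Concatenated (SBF) & none & $1$ & $1$\\
Average (SBF) & none & $K^{-1/2}$ & $K^{-1/2}$\\
Trimmed & $s\le\sqrt{K/\log K}$ & $K^{-1/2}T_0^{-1/4}$ & $(KT_0)^{-1/2}$\\
Trimmed & $s\propto K$ & $T_0^{-1/2}+(KT_0)^{-1/4}$ & $T_0^{-1/2}$\\
\bottomrule
\end{tabular}
\caption{Orders of the bias bounds in Theorem 1 of SBF and in Theorem~\ref{thm:upper}, each under its own assumptions, with $N,r,M,\sigma,C,\delta$ and the signal constants fixed.}
\label{tab}
\end{table}

The proof has to control $Z_I$ and $E_I$ over all large subsets $I$ of $\V$. A direct union bound would put $s\log(eK/s)$ in $D_s$. We apply the union bound only to the change from $\V$ to $I$, whose variance is smaller by a factor of order $s/K$.

\subsubsection{Lower bound}

For $\lambda_0\ge0$, let $\mathcal P(\lambda_0)$ be the set of data generating processes that have separation at least $\lambda_0$ and satisfy Assumptions~\ref{a:model}--\ref{a:signal} with the simplex, $r=1$, $M=1$ and $\xi=2/3$. Put
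\[
u^2=\frac{\log N+(s^2/K)\log(eK/s)}{T_0},\qquad \tilde u^2=\frac{\log N+s^2/K}{T_0}.
\]

\begin{theorem}\label{thm:lower}
Let $N\ge6$, $\sigma>0$ and $\lambda_0\ge0$. For every measurable map $\hat\gamma$ from the pre-treatment data to the simplex, there is a process in $\mathcal P(\lambda_0)$ under which, with probability at least $1/4$,
\begin{equation}\label{eq:lower}
\min_{k\in\V}|\Bias_k(\hat\gamma)|\ge c\,\bs\left[u+\min\left\{\sqrt{\tilde u},\ \frac{\bs\,\tilde u}{\lambda_0}\right\}\right].
\end{equation}
For $\lambda_0=0$ the minimum is $\sqrt{\tilde u}$. If the valid outcomes must have i.i.d.\ $\mathcal N(0,\sigma^2)$ errors, the same holds with $\tilde u$ in place of $u$.
\end{theorem}

Fix $\delta<1/4$, so that $u_s$ and $u$ have the same order. On $\mathcal P(\lambda_0)$, the bounds \eqref{eq:upper} and \eqref{eq:lower} then differ only through the use of $\tilde u$ inside the minimum. For $s\ge1$ we have $u/\tilde u\le\sqrt{\log(eK/s)}$, which bounds the order of the gap. If $\lambda_0\ge\bs$, the first term dominates both bounds and they match up to constants. They also match whenever $u\lesssim\tilde u$, which covers the last two rows of Table~\ref{tab}. We do not claim that the dependence on $r$, $M$, $\xi$ or $C$ is sharp.

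\subsection{Recommendations for Empirical Practice}

\paragraph{Allow for some invalid outcomes.}
Any $s$ with $s^2\log(eK/s)\le K\log N$ at most doubles $D_s$ relative to $s=0$. As long as Assumption~\ref{a:signal} continues to hold with the same $\xi$, this much protection changes the bound only by a constant factor.

If $\sigma$ and $\kappa$ are known, $s$ can in principle be chosen from the data. Let $V_s=\kappa\bs^2u_s^2/\theta_s$, let $c_0$ be the absolute constant in \eqref{eq:oracle} below, and define
\[
\Gamma_s=\{\gamma\in\mathcal C:\ q_s^{\trim}(\gamma)\le c_0C^2V_s\}.
\]

\begin{corollary}\label{cor}
Suppose Assumptions~\ref{a:model}--\ref{a:signal} hold with a known $\bar s\le K/4$ in place of $s$, and that $\sigma$ and $\kappa$ are known. Let $\hat s$ be the smallest $j\in\{0,\dots,\bar s\}$ for which $\bigcap_{s=j}^{\bar s}\Gamma_s$ is nonempty. With probability at least $1-\delta$, $\hat s$ exists and every point of that intersection satisfies \eqref{eq:upper} with $s=K-|\V|$.
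\end{corollary}

\paragraph{Plan for the search over subsets.}
Each $\tilde G_I$ solves a semidefinite program, and for fixed $S$ the problem \eqref{eq:est} is convex in $\gamma$. There are $\binom Ks$ sets $S$. With four outcomes and $s=1$, the computation consists of six projections and four convex problems. The cost grows exponentially in $s$.

\section{Conclusion}

Pooling outcomes in SCM does not require all of them to follow the shared factor model. Under Assumptions~\ref{a:model}--\ref{a:signal}, the trimmed weights have a bias on the valid outcomes that vanishes with the length of the panel. Among simplex weights with $N\ge6$, their rate is optimal for separated loadings and optimal up to $\sqrt{\log(eK/s)}$ in general.

We leave open whether that logarithm can be removed, and whether the rate can be attained in time polynomial in $K$. In addition, the term $s^2/K$ inside the minimum in \eqref{eq:lower} is obtained from invalid series that depend on the valid ones. The results of \citet{canonne} suggest that faster rates may be possible for poorly separated loadings when such dependence is ruled out.

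\appendix
\section*{Appendix}

\section{Auxiliary lemmas and proofs}

\subsection{Error bounds for the cross-outcome products}

The first lemma collects standard facts.

\begin{lemma}\label{lem:sg}
Let $y>0$.

(i) If $U\in\R^d$ is $\nu$-sub-Gaussian, then $P(|v'U|>\nu\|v\|\sqrt{2y})\le2e^{-y}$ for each $v$, and $P(\|U\|^2>4\nu^2(d+y))\le e^{-y}$.

(ii) Let $(U_k,\tilde U_k)$, $k\le m$, be independent pairs of $\nu$-sub-Gaussian vectors in $\R^d$, with any dependence within a pair. Then $Q=\sum_{k\ne l}U_k'\tilde U_l$ satisfies $P(|Q|>c\nu^2m(\sqrt{dy}+y))\le2e^{-y}$.
\end{lemma}

\begin{proof}
The first claim is the Chernoff bound. For an independent standard normal vector $g$ and $0\le\eta<1$,
\begin{equation}\label{eq:mgf}
\E e^{\eta\|U\|^2/(2\nu^2)}=\E e^{\sqrt\eta\,g'U/\nu}\le\E e^{\eta\|g\|^2/2}=(1-\eta)^{-d/2}.
\end{equation}
Markov's inequality with $\eta=1/2$ gives the second claim.

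For (ii), $Q$ is the average of $4(\sum_{k\in J}U_k)'(\sum_{l\notin J}\tilde U_l)$ over all subsets $J$ of $\{1,\dots,m\}$. The two sums are independent and $\nu\sqrt m$-sub-Gaussian. Apply Jensen's inequality, integrate out the first sum, and use \eqref{eq:mgf} for the second. For $|z|\le1/(6\nu^2m)$ this gives
\[
\E e^{zQ}\le(1-16z^2\nu^4m^2)^{-d/2}\le e^{16dz^2\nu^4m^2}.
\]
The Chernoff bound finishes the proof.
\end{proof}

\begin{lemma}[Uniform bounds over subsets]\label{lem:unif}
Suppose Assumptions~\ref{a:model} and~\ref{a:noise} hold and the entries of the factors are bounded by $M$. With probability at least $1-\delta$, every $I\subseteq\V$ with $|I|\ge\max\{2,K/2\}$ satisfies
\[
|Z_I|_{\max}\lesssim M\bs u_j,\qquad |E_I|_{\max}\lesssim\bs^2(u_j+u_j^2),\qquad\text{where }j=|\V\setminus I|.
\]
\end{lemma}

\begin{proof}
Let $e^i_k\in\R^{T_0}$ be the series $(\dot\varepsilon_{1tk}-\dot\varepsilon_{itk})_{t\le T_0}$. It is $2\sigma$-sub-Gaussian, by the Cauchy--Schwarz inequality and because de-meaning is an orthogonal projection. Hence $e^i_J=\sum_{k\in J}e^i_k$ is $2\sigma\sqrt{|J|}$-sub-Gaussian.

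Put $A=\V\setminus I$, $j=|A|$ and $y_j=\log(12N^2/\delta)+2j\log(eK/j)$. Then
\begin{equation}\label{eq:y}
y_0\lesssim D_j,\qquad jy_j\lesssim KD_j.
\end{equation}
We apply Lemma~\ref{lem:sg} with $y=y_0$ to quantities that involve only $\V$, and with $y=y_j$ to those that involve a nonempty $A$. The failure probabilities are added at the end.

\emph{Linear terms.} Fix a donor $i$ and a coordinate of the factors. Let $m_l\in\R^{T_0}$ be the series of that coordinate for outcome $l$, so $\|m_l\|\le M\sqrt{T_0}$. Put $W_J=\sum_{k\ne l\in J}m_l'e^i_k$. Then $W_\V$ is sub-Gaussian with parameter $2\sigma MK\sqrt{KT_0}$.

In $W_\V-W_I$, the coefficient of $e^i_k$ has norm at most $KM\sqrt{T_0}$ for $k\in A$, and at most $jM\sqrt{T_0}$ for $k\in I$. The difference is therefore sub-Gaussian with parameter $2\sigma MK\sqrt{2jT_0}$. By \eqref{eq:y},
\[
|W_I|\lesssim\sigma MK\sqrt{T_0}\,\big(\sqrt{Ky_0}+\sqrt{jy_j}\big)\lesssim\sigma MK\sqrt{T_0KD_j}.
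\]

\emph{Quadratic terms.} Fix donors $i$ and $h$, possibly equal, and put $Q_J=\sum_{k\ne l\in J}(e^i_k)'e^h_l$. Then
\[
Q_I=Q_\V-Q_A-(e^i_A)'e^h_I-(e^i_I)'e^h_A.
\]
Let $B=\sigma^2K(\sqrt{T_0D_j}+D_j)$. Lemma~\ref{lem:sg}(ii) and \eqref{eq:y} give
\[
|Q_\V|\lesssim\sigma^2K(\sqrt{T_0y_0}+y_0)\lesssim B,\qquad
|Q_A|\lesssim\sigma^2\big(\sqrt{jT_0\cdot jy_j}+jy_j\big)\lesssim B.
\]
Lemma~\ref{lem:sg}(i) gives
\[
\|e^h_I\|\le\|e^h_\V\|+\|e^h_A\|\lesssim\sigma\sqrt{K(T_0+y_0)}+\sigma\sqrt{j(T_0+y_j)}\lesssim\sigma\sqrt{K(T_0+D_j)}.
\]
The vectors $e^i_A$ and $e^h_I$ are independent. Applying Lemma~\ref{lem:sg}(i) conditionally on $e^h_I$ gives $|(e^i_A)'e^h_I|\lesssim\sigma\sqrt{jy_j}\,\|e^h_I\|\lesssim B$. The last term of $Q_I$ is the same with $i$ and $h$ exchanged. Thus $|Q_I|\lesssim B$.

The entries of $Z_I$ and $E_I$ are the quantities $W_I$ and $Q_I$ divided by $T_0|I|(|I|-1)\ge T_0K^2/8$. This yields the stated bounds. Since $r\le N$ and $\binom Kj\le(eK/j)^j$, the total failure probability is at most
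\[
7N^2\sum_{j=0}^K\binom Kje^{-y_j}\le\frac{7\delta}{12}\sum_{j\ge0}e^{-j}\le\delta.\qedhere
\]
\end{proof}

\subsection{Error bounds for the imbalance}

\begin{lemma}\label{lem:det}
Suppose Assumptions~\ref{a:model} and~\ref{a:oracle} hold, and fix $I\subseteq\V$. Suppose that $\Omega_I$ has smallest eigenvalue at least $\xi$, that each row of $Z_I\Omega_I^{-1/2}$ has norm at most $a>0$, and that $|E_I|_{\max}\le b$. Put $\theta=\theta_s$ and $V=a^2/\theta+b$.

(i) $q_{I,s}(\gamma^*)\le4C^2V$.

(ii) If $\gamma\in\mathcal C$ and $x=\|\Omega_I^{1/2}\Psi'\gamma\|\ge10Ca$, then
\[
q_{I,s}(\gamma)\ge\tfrac16\min\big\{x^2/\theta,\ x\max\{x,C\sqrt\xi\lambda\}\big\}-3C^2V.
\]
\end{lemma}

\begin{proof}
Drop the subscripts and put $H=\Psi\Omega^{1/2}+Z\Omega^{-1/2}$. By \eqref{eq:decomp}, $G-HH'=E-Z\Omega^{-1}Z'$, so $|G-HH'|_{\max}\le a^2+b\le V$. Because $HH'$ is positive semidefinite, the definition of $\tilde G$ gives $|\tilde G-HH'|_{\max}\le2V$. On $\mathcal C$, the function $q$ is therefore within $(1+\theta/2)\,2C^2V\le3C^2V$ of
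\[
q^\circ(\gamma)=\max_{\|w\|_1\le C}\Big\{(H'w)'(H'\gamma)-\frac\theta2\|H'w\|^2\Big\}.
\]
Moreover,
\begin{equation}\label{eq:H}
\|H'w-\Omega^{1/2}\Psi'w\|\le Ca\qquad\text{whenever }\|w\|_1\le C.
\end{equation}

For (i), $\Psi'\gamma^*=0$ implies $\|H'\gamma^*\|\le Ca$. Completing the square gives $q^\circ(\gamma^*)\le C^2a^2/(2\theta)\le C^2V$.

For (ii), let $\rho=\min\{x/\theta,\max\{x,C\sqrt\xi\lambda\}\}$, so that $\rho\ge x$. We claim that some $w$ with $\|w\|_1\le C$ has $\Psi'w=(\rho/x)\Psi'\gamma$. If $\rho=x$, take $w=\gamma$. Otherwise $\rho\le C\sqrt\xi\lambda$, and so $\|(\rho/x)\Psi'\gamma\|\le\rho/\sqrt\xi\le C\lambda$. The convex set $\{\Psi'w:\|w\|_1\le C\}$ has support function $v\mapsto C\max_i|v'\psi_i|$. It thus contains the ball of radius $C\lambda$ in the span of the $\psi_i$, which proves the claim.

For this $w$, use \eqref{eq:H} together with $Ca\le x/10\le\rho/10$ and $\theta\rho\le x$:
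\begin{align*}
(H'w)'(H'\gamma)&\ge\rho x-Ca(\rho+x)-C^2a^2\ge0.79\,\rho x,\\
\tfrac\theta2\|H'w\|^2&\le\tfrac\theta2(1.1\rho)^2\le0.605\,\rho x.
\end{align*}
Hence $q^\circ(\gamma)\ge\rho x/6$.
\end{proof}

\subsection{An information bound}\label{sec:info}

Let $z_p$, $p\le\lfloor T_0/2\rfloor$, be independent uniform signs. Define $\mu\in\R^{T_0}$ by $\mu_{2p-1}=z_p$ and $\mu_{2p}=-z_p$, with last entry $0$ if $T_0$ is odd. Fix $a>0$ and $\lambda_0\ge0$. Given $z$, draw the following independently for each $k\le K$:
\begin{itemize}
\item a series from $\mathcal N(a\mu,\sigma^2\mathrm{Id})$ and a series from $\mathcal N(-\lambda_0\mu,\sigma^2\mathrm{Id})$; let $F$ denote these $2K$ series together;
\item a further series $U_k\sim\mathcal N(a\mu,\sigma^2\mathrm{Id})$.
\end{itemize}
Let $\mathcal H$ be the $\sigma$-field generated by $F$, $U_1,\dots,U_K$ and auxiliary variables independent of $(z,F,U_1,\dots,U_K)$. For a $\sigma$-field $\mathcal A\subseteq\mathcal H$, let $Q_{\mathcal A}$ be the mixture of $\mathcal N(a\mu,\sigma^2\mathrm{Id})$ over the conditional law of $z$ given $\mathcal A$. Put
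\[
P_*=\mathcal N(0,\sigma^2\mathrm{Id}),\qquad
\omega=\min\Big\{1,\frac{a^2+\lambda_0^2}{\bs^2}\Big\},\qquad
\mathcal I=\frac{T_0a^2\omega}{\bs^2}.
\]

\begin{lemma}\label{lem:info}
There is a random variable $\Xi\ge0$ with $\E\Xi\le9\mathcal I/K$ such that, for every $\mathcal A\subseteq\mathcal H$, $\KL(Q_{\mathcal A}\|P_*)\le\E[\Xi\mid\mathcal A]$ almost surely.
\end{lemma}

\begin{proof}
Given $\mathcal H$, the signs are independent with means $\hat z_p=\tanh g_p$, where $g_p$ is half the log-likelihood ratio for $z_p$. Given $z_p$, we have $g_p\sim\mathcal N(\eta z_p,\eta)$ with $\eta=2(2a^2+\lambda_0^2)/\bs^2$. Thus
\[
\E\hat z_p^2\le\min\{1,\eta+\eta^2\}\le2\min\{1,\eta\}\le8\omega,
\]
and $\E\|\hat z\|^2\le4T_0\omega$.

Let $b=2a^2/\sigma^2$, and let $\mu^{(1)},\mu^{(2)}$ be independent draws from the conditional law of $\mu$ given $\mathcal H$. Then
\[
1+\chi^2(Q_{\mathcal H}\|P_*)=\E\big[e^{a^2\langle\mu^{(1)},\mu^{(2)}\rangle/\sigma^2}\,\big|\,\mathcal H\big]=\prod_p(\cosh b+\hat z_p^2\sinh b).
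\]
Now use $\KL\le\log(1+\chi^2)$, $\tanh b\le b$ and $\log\cosh b\le\min\{b,b^2/2\}\le b\omega$. These give
\[
\KL(Q_{\mathcal H}\|P_*)\le\Xi:=b\big(T_0\omega/2+\|\hat z\|^2\big),\qquad \E\Xi\le\tfrac92bT_0\omega=9\mathcal I/K.
\]
Finally, $Q_{\mathcal A}=\E[Q_{\mathcal H}\mid\mathcal A]$, and the Kullback--Leibler divergence is convex.
\end{proof}

\section{Proofs of main results}

\begin{proof}[Proof of Proposition~\ref{prop:signal}]
Fix a unit vector $v$ and let $f_k=T_0^{-1/2}(v'\mu_{tk})_{t\le T_0}$, so that $\|f_k\|^2\le rM^2$. Write $\bar f_J$ for the mean of $f_k$ over $J$. By hypothesis $\|\bar f_\V\|^2\ge\xi^{\avg}$, and hence $\kappa_0\ge1$.

Let $I\subseteq\V$ have size $n\ge K-2s\ge7K/8$. Since $1-n/|\V|\le2s/K$,
\[
\|\bar f_\V-\bar f_I\|\le\frac{2s}K\cdot2\sqrt rM\le\frac{\sqrt{\xi^{\avg}}}4.
\]
Also $rM^2/n\le2\xi^{\avg}/7$. Therefore
\[
v'\Omega_Iv=\frac n{n-1}\Big(\|\bar f_I\|^2-\frac1{n^2}\sum_{k\in I}\|f_k\|^2\Big)\ge\Big(\frac9{16}-\frac27\Big)\xi^{\avg}\ge\frac{\xi^{\avg}}4.\qedhere
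\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Work on the event of Lemma~\ref{lem:unif}. Let $I\subseteq\V$ have size $K-2s$, which is at least $\max\{2,K/2\}$. Then $j=|\V\setminus I|\le2s$. Since $D_j$ increases in $j$ and $D_{2s}\le4D_s$, we have $u_j\le2u_s$. So Lemma~\ref{lem:det} applies to every such $I$ with
\[
a=c\sqrt\kappa\,\bs u_s,\qquad b=c\bs^2(u_s+u_s^2).
\]
Because $u_s+u_s^2\le2u_s^2/\theta_s$ and $\kappa\ge1$, we have $V\lesssim V_s=\kappa\bs^2u_s^2/\theta_s$.

Choose $S\subseteq\V$ of size $K-s$. All of its subsets are valid, so Lemma~\ref{lem:det}(i) gives
\begin{equation}\label{eq:oracle}
q_s^{\trim}(\gamma^*)\le c_0C^2V_s
\end{equation}
for an absolute constant $c_0$. Thus $\gamma^*\in\Gamma_s$, and consequently $\hat\gamma^{\trim}\in\Gamma_s$.

Now take any $\gamma\in\Gamma_s$. A set $S$ attaining the minimum in $q_s^{\trim}(\gamma)$ contains at least $K-2s$ valid outcomes. Hence $q_{I,s}(\gamma)\le c_0C^2V_s$ for some $I\subseteq\V$ of size $K-2s$. Put $x=\|\Omega_I^{1/2}\Psi'\gamma\|$. By Lemma~\ref{lem:det}(ii), at least one of the following holds:
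\[
x<10Ca,\qquad x^2\lesssim C^2\theta_sV_s,\qquad x\max\{x,C\sqrt\xi\lambda\}\lesssim C^2V_s.
\]
The first two give $x\lesssim C\sqrt\kappa\,\bs u_s$. So does the third when $u_s\ge1$, since then $\theta_s=1$. When $u_s<1$ we have $V_s=\kappa\bs^2u_s$, and the third gives
\[
x\lesssim C\min\Big\{\sqrt{V_s},\frac{V_s}{\sqrt\xi\lambda}\Big\}
=C\sqrt\kappa\,\bs\min\Big\{\sqrt{u_s},\sqrt{\frac\kappa\xi}\,\frac{\bs u_s}\lambda\Big\}.
\]
Finally, $|\Bias_k(\gamma)|\le\sqrt rM\|\Psi'\gamma\|\le\sqrt\kappa\,x$ for each $k\in\V$. So every $\gamma\in\Gamma_s$ satisfies \eqref{eq:upper}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
This is the usual intersection argument of Lepski type. Let $s^*=K-|\V|$. The assumptions hold for every $s$ with $s^*\le s\le\bar s$, and the event of Lemma~\ref{lem:unif} does not depend on $s$. On that event, \eqref{eq:oracle} places $\gamma^*$ in all of these sets $\Gamma_s$. Hence $\hat s\le s^*$, and the selected intersection lies in $\Gamma_{s^*}$. The previous proof shows that every point of $\Gamma_{s^*}$ satisfies \eqref{eq:upper} with $s=s^*$.
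\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Set all fixed effects to zero. Give every valid outcome the pre-treatment factor $\mu$ of Section~\ref{sec:info} and the post-treatment factor $\mu_T=1$. Assumption~\ref{a:signal} then holds with $M=1$ and $\xi=2/3$.

Let $\phi_1=a$ and $\phi_N=-\lambda_0$, and call units $2,\dots,N-1$ \emph{candidates}. Under hypothesis $j$, candidate $j$ has loading $a$ and the other candidates have loading $0$. Putting all the weight on $j$ gives oracle weights, and the separation is $a+\lambda_0$. For $\gamma$ in the simplex,
\[
\Bias_k(\gamma)=a(1-\gamma_j)+\lambda_0\gamma_N.
\]
Let $\hat\jmath$ be the first candidate that maximizes $\hat\gamma_i$ among the candidates. If $\hat\jmath\ne j$, then $\hat\gamma_j\le1/2$ and the bias is at least $a/2$ on every valid outcome. Call $a$ \emph{hard} if, for every rule $\hat\gamma$, some process of this form in $\mathcal P(\lambda_0)$ has $P(\hat\jmath\ne j)\ge1/4$.

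\medskip\noindent\emph{Step 1: $a$ is hard if $\mathcal I\le(\log N)/72$.}
Let all outcomes be valid, with i.i.d.\ $\mathcal N(0,\sigma^2)$ errors. Let $P_j$ be the law of the pre-treatment data under hypothesis $j$, averaged over $z$. Let $P_0$ be the corresponding law when all candidates have loading $0$. Under $P_j$, the series of units $1$ and $N$ form $F$, and those of unit $j$ are $U_1,\dots,U_K$. The chain rule and Lemma~\ref{lem:info}, with $\mathcal A$ generated by $(F,U_1,\dots,U_{k-1})$, give $\KL(P_j\|P_0)\le9\mathcal I$. By Fano's inequality and $N-2\ge\max\{4,\sqrt N\}$, the average error probability is at least
\[
1-\frac{9\mathcal I+\log2}{\log(N-2)}\ge\frac14.
\]
Some fixed $j$ and $z$ therefore have error probability at least $1/4$.

\medskip\noindent\emph{Step 2: $a$ is hard if $s\ge1$ and $\mathcal I\le s^2/(9216K)$.}
Let $\pi=s/(16K)$. We define two mechanisms that generate a candidate's series $W_1,\dots,W_K$ in order, after $z$ and $F$ have been drawn. Each mechanism flags each index $k$ with probability $\pi$, independently of everything else.
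\begin{itemize}
\item The \emph{signal} mechanism sets $W_k=U_k$ at an unflagged index, and draws $W_k$ from a law $R_k^1$ at a flagged one.
\item The \emph{null} mechanism draws $W_k$ independently from $P_*$ at an unflagged index, and from a law $R_k^0$ at a flagged one.
\end{itemize}
The laws $R_k^1$ and $R_k^0$ are functions of the history $(F,W_1,\dots,W_{k-1})$, defined recursively as follows. Let $Q_k$ be the conditional law of $U_k$ given the history under the signal mechanism, regarded as a function of the history. Let $d_k$ be the total variation distance between $Q_k$ and $P_*$. If $d_k>\pi$, put $R_k^1=R_k^0=P_*$. Otherwise define probability laws by
\begin{align*}
\pi R_k^1&=(1-\pi)(P_*-Q_k)_++\{\pi-(1-\pi)d_k\}P_*,\\
\pi R_k^0&=(1-\pi)(Q_k-P_*)_++\{\pi-(1-\pi)d_k\}P_*.
\end{align*}
In this case $(1-\pi)Q_k+\pi R_k^1=(1-\pi)P_*+\pi R_k^0$. The two sides are the conditional laws of $W_k$ given the history under the two mechanisms. The mechanisms can thus be coupled to agree until the first $k$ with $d_k>\pi$.

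Under the signal mechanism, treat the flags and the randomization used for flagged draws as the auxiliary variables in $\mathcal H$. The histories then generate increasing $\sigma$-fields $\mathcal A_k\subseteq\mathcal H$. The error in $U_k$ is independent of $z$ and the history, so $Q_k=Q_{\mathcal A_k}$. Pinsker's inequality and Lemma~\ref{lem:info} give $2d_k^2\le\E[\Xi\mid\mathcal A_k]$, and the right side is a nonnegative martingale. By Doob's maximal inequality,
\[
P\Big(\max_kd_k>\pi\Big)\le\frac{9\mathcal I}{2K\pi^2}=\frac{1152K\mathcal I}{s^2}\le\frac18.
\]
The two laws of $(F,W_1,\dots,W_K)$ are therefore within $1/8$ in total variation.

Under hypothesis $j\in\{2,3\}$, generate unit $j$ by the signal mechanism and the other of these two units by the null mechanism, with independent flags and randomization. The remaining candidates are pure Gaussian noise. Given $F$, the output of the null mechanism is independent of the rest of the data. Each hypothesis is thus within $1/8$ of the law in which both units use the null mechanism, and the two hypotheses are within $1/4$ of each other. It follows that $P(\hat\jmath\ne j)\ge3/8$ under one of them.

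Declare an outcome invalid if either mechanism flags it. The expected number of invalid outcomes is at most $2K\pi=s/8$, so the number exceeds $s$ with probability at most $1/8$. Hence there are fixed values of $z$ and of the flags, with at most $s$ invalid outcomes, given which $P(\hat\jmath\ne j)\ge1/4$. Given these values, the unflagged outcomes follow the factor model with i.i.d.\ $\mathcal N(0,\sigma^2)$ errors. The conditional process therefore belongs to $\mathcal P(\lambda_0)$.

\medskip\noindent\emph{Step 3: the Gaussian bound.}
Take
\[
a=\frac{\bs}{200}\max\Big\{\tilde u,\ \min\Big\{\sqrt{\tilde u},\frac{\bs\tilde u}{\lambda_0}\Big\}\Big\}.
\]
If the first entry attains the maximum, use $\mathcal I\le T_0a^2/\bs^2$. Otherwise use $\mathcal I\le T_0(a^4+a^2\lambda_0^2)/\bs^4$. In both cases
\[
\mathcal I\le2T_0\tilde u^2/200^2\le10^{-4}\max\{\log N,\ s^2/K\}.
\]
So Step 1 or Step 2 applies. This proves \eqref{eq:lower} with $\tilde u$ in place of $u$, using only Gaussian errors for the valid outcomes. If $s=0$ then $u=\tilde u$, and the proof is complete.

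\medskip\noindent\emph{Step 4: the logarithmic factor.}
Let $s\ge1$, $\pi=s/(16K)$ and $a=\sigma\pi\sqrt{\log(eK/s)/T_0}$. Fix $z$. For $i\in\{2,3\}$, let the pre-treatment series of unit $i$ for outcome $k$ be $B_{ik}\,a\mu/\pi$, where the $B_{ik}$ are independent Bernoulli$(\pi)$ variables. All other units have zero errors. The data then have the same law under hypotheses $2$ and $3$, so $P(\hat\jmath\ne j)\ge1/2$ under one of them.

Under hypothesis $j$, let $h$ be the other of the two units, and declare $k$ invalid if $B_{hk}=1$. On valid outcomes, unit $h$ has zero error and unit $j$ has error $(B_{jk}-\pi)a\mu/\pi$. The Kearns--Saul inequality \citep[see][]{bk} states that for a Bernoulli$(\pi)$ variable $B$ with $\pi<1/2$ and all real $y$,
\[
\E e^{y(B-\pi)}\le\exp\left(\frac{(1-2\pi)y^2}{4\log((1-\pi)/\pi)}\right).
\]
Since $\|\mu\|^2\le T_0$ and $(1-\pi)/\pi\ge eK/s$, the error of unit $j$ is $\sigma$-sub-Gaussian.

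More than $s$ outcomes are invalid with probability at most $1/16$. Conditioning on a suitable value of $(B_{hk})_{k\le K}$, which is independent of the errors of unit $j$, shows that $a$ is hard. Here
\[
a=\frac{\bs}{16}\sqrt{\frac{s^2\log(eK/s)}{KT_0}},\qquad\text{while}\qquad
u\le\tilde u+\sqrt{\frac{s^2\log(eK/s)}{KT_0}}.
\]
Taking the larger of the hard values from Steps 3 and 4 proves \eqref{eq:lower}.
\end{proof}

\end{document}
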